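# EXACT LINEAR PROGRAMMING FOLLOWERS OF POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a follower who solves a strongly monotone affine variational inequality with rational data, over a polyhedron whose right-hand side moves with the leader's decision, can be replaced by a follower who solves a linear program. The linear program is built in polynomial time, depends on the leader only through its right-hand side, and gives exactly the same reaction to every real decision. More generally, consider a continuous piecewise affine map whose polyhedral domain and pieces are defined by inequalities of polynomial bit length. The pieces may be exponentially many. We prove that the map has such a linear program of polynomial size if and only if Boolean circuits of polynomial size evaluate it. As a by-product, the matching polytope is a Minkowski difference of two polytopes with extended formulations of polynomial size.

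**Keywords:** Bilevel programming. Variational inequality. Parametric linear programming. Diophantine approximation.

## 1 A linear programming approach to equilibrium followers

Our subject is the generalized bilevel program

$$
\begin{array}{ll}
\min\limits_{x\in X,\ y\in Y(x)} & f(x,y)\\
\text{s.t.} & \langle My+Nx+c,\ y-y'\rangle\le 0\quad \forall y'\in Y(x),
\end{array}\tag{1}
$$

where $x\in R^n$, $y\in R^m$, $Y(x)=\{y: Ax+By\ge b\}$ and $M+M^T$ is positive definite. The follower has a unique reaction $y(x)$ whenever $Y(x)$ is nonempty. With $f$ affine, (1) is the model solved at each iteration of the trust region algorithm of Marcotte, Savard and Zhu [16]. They point out that it can be treated much like a linear bilevel program [8], in which the follower solves a linear program.

We ask whether this model is really more general than a linear bilevel program of comparable size. It appears to be. The matrix $M$ need not be symmetric, so the follower need not minimize anything. The leader acts on both costs and constraints, and $y(x)$ can have exponentially many affine pieces.

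Let $D\subset R^n$ be a polyhedron and $\varphi:D\to R^m$. We call

$$
\min_{z=(y,w)}\ \langle e,z\rangle\qquad \text{s.t.}\quad Ez\ge Gx+h \tag{2}
$$

a **linear follower** for $\varphi$ if, for every $x\in D$, it has an optimal solution and all its optimal solutions satisfy $y=\varphi(x)$. Its **size** is the encoding length of $(e,E,G,h)$.

We prove that, for rational data, a linear follower for $y(x)$ can be constructed in polynomial time (Theorem 5). The leader keeps the same variables and the same reduced objective $f(x,y(x))$. Hence global minimizers, local minimizers and B-stationary points are all preserved. We derive this from a characterization, up to polynomial changes in size, of all maps that have small linear followers (Theorem 4). For strongly monotone complementarity problems with real data we give a direct construction, in which the numbers of variables and constraints are polynomial in the dimension and the condition number (Theorem 2).

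The closest results known to us are of four kinds.

- Hempel, Goulart and Lygeros [9] obtain every continuous piecewise affine map from a parametric linear program. Their construction lists the pieces, so it can be exponentially large for (1). Mangasarian [15] solves a linear complementarity problem by one linear program without extra variables, but only for a special class of matrices.
- Audet, Hansen, Jaumard and Savard [1] turn mixed 0-1 programs into linear bilevel programs. Applied to the Karush-Kuhn-Tucker form of (1), this hands the follower's variables to the leader. It reproduces the global optimum, not the reaction function.
- The polyhedral approximations of Ben-Tal and Nemirovski [3] are small but inexact. The linear programs of Avis, Bremner, Tiwary and Watanabe [2] simulate any polynomial algorithm, but their parameters are bits rather than real numbers.
- Hertrich and Sering [11] give exact piecewise linear networks of polynomial size for maximum flows and spanning trees. Hertrich and Loho [10] introduce differences of two linear programs as a model of computation, and leave lower bounds for it open. Corollary 2 shows that, for 0-1 polytopes, a superpolynomial lower bound in that model would be a Boolean circuit lower bound.

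The difficulty is that a linear follower reacts continuously, whereas an algorithm branches and reads only finitely many digits of $x$. Frank and Tardos [7] showed how to replace a vector by a short sequence of integer vectors that locates it with respect to all hyperplanes with small coefficients. Their decomposition is discontinuous. Our main step is to mix several roundings at each of its stages, so that the residual becomes continuous while its support still shrinks and the relevant signs are kept. The use of shifted copies to cope with unreliable digits comes from Daskalakis, Goldberg and Papadimitriou [5] and, with medians, from Lu, Shen, Yang and Zhang [14].

The general theorem concerns a map $\varphi:D\to R^m$ and an integer $H\ge1$ with the following properties.

**Assumption 1** *The polyhedron $D$ is the union of finitely many nonempty closed polyhedra $D_i$, on each of which $\varphi$ is affine. The sets $D$ and $D_i$ are defined by inequalities whose coefficients and right-hand sides are integers of absolute value at most $H$.*

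**Assumption 2** *An integer vector $\bar u=(\bar u_0,\dots,\bar u_n)$ is given, with $\bar u_0>0$, $\|\bar u\|_\infty\le H$ and $(\bar u_1,\dots,\bar u_n)/\bar u_0\in D$.*

**Assumption 3** *A Boolean circuit is given that returns $\varphi(x)$ exactly, as a vector of fractions, whenever $x=(u_1,\dots,u_n)/u_0\in D$ is specified by integers of absolute value at most $2^L$. Here $L=O(n^3+n^2\lg H)$ is defined in Table 1.*

Assumption 1 implies that $\varphi$ is continuous. The pieces $D_i$ are not part of the input.

Section 2 turns networks of convex gates into linear programs. Section 3 develops the decomposition in a sequence of lemmas, Section 4 proves the representation theorems, and Section 5 concludes.

## 2 Networks of convex gates

A **gate** is a finite convex function whose epigraph is given as the projection of a polyhedral cone. A **network** with input $\xi$ computes in turn

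$$z_i^*=\gamma_i(\xi,z_1^*,\dots,z_{i-1}^*),\qquad i=1,\dots,\nu,$$

where each $\gamma_i$ is a gate. Some of the $z_i^*$ are declared to be outputs.

A **maximum gate** is the maximum of two linear forms. Networks of such gates compute linear forms, minima and absolute values. They also compute the median of $J$ numbers, by sorting with $O(J^2)$ gates.

A **division gate** maps $(\mu,\zeta_0,\dots,\zeta_p)$ to the root $\lambda$ of

$$\lambda+\sum_{i=0}^p2^i\min\{\lambda,\zeta_i\}=\mu. \tag{3}$$

The left-hand side increases with slope at least one. The root is therefore unique, and it moves by at most $|\Delta\mu|+\sum_i2^i|\Delta\zeta_i|$ when the inputs change. This function is a gate, because $z\ge\lambda$ holds if and only if there exist $s_i\le\min\{z,\zeta_i\}$ with $z+\sum_i2^is_i\ge\mu$.

**Theorem 1** *Let every gate of a network be Lipschitz continuous in $z$ for the $\ell_1$ norm, with constant $\Gamma\ge1$, and set $e_i=2(4\Gamma+1)^{\nu-i}$. Then, for every $\xi$, the only optimal $z$ in the linear program*

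$$\min\ \langle e,z\rangle\qquad\text{s.t.}\quad z_i\ge\gamma_i(\xi,z_1,\dots,z_{i-1}),\quad i=1,\dots,\nu, \tag{4}$$

*is $z^*$. Moreover $z_k^*=V_k(\xi)-V_0(\xi)$, where $V_0$ is the optimal value of (4) and $V_k$ is its optimal value for the objective $\langle e,z\rangle+z_k$.*

**Proof.** The point $z^*$ is feasible. Let $z$ be feasible and put $\Delta=z-z^*$. Then $\Delta_i\ge-\Gamma\sum_{j<i}|\Delta_j|$, and hence

$$|\Delta_i|\le\Delta_i+2\Gamma\sum_{j<i}|\Delta_j|.$$

Multiply by $e_i$ and sum. Since $\sum_{i>j}e_i\le e_j/(4\Gamma)$, we get

$$\langle e,\Delta\rangle\ge\frac12\sum_ie_i|\Delta_i|\ge\|\Delta\|_1 .$$

This proves the first claim. It also gives $\langle e,\Delta\rangle+\Delta_k\ge0$, so $z^*$ is optimal for the second objective too. □

We call a network **rational** if it consists of division gates and of maximum gates with rational coefficients. In that case we may take for $\Gamma$ an integer of polynomial bit length, and (4) can be written down in polynomial time.

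Our first application needs neither rational data nor Boolean circuits. As in Tardos's method [19], each round uses an approximate solution to settle one more variable. Nothing later depends on this result.

**Theorem 2** *Let $M$ be a real $m\times m$ matrix with $\langle My,y\rangle\ge\beta\|y\|_2^2$ for all $y$ and $\|M\|_2\le\kappa\beta$, where $\beta>0$. The map that sends $x\in R^m$ to the solution of*

$$y\ge0,\qquad My+x\ge0,\qquad\langle y,My+x\rangle=0 \tag{5}$$

*has a linear follower, with real coefficients, that has $O(m^3+m^2\kappa^2\lg(2m\kappa))$ variables and constraints.*

**Proof.** Divide $M$ and $x$ by $\kappa^2\beta$, which does not change the solution $y^*$. Then $\|M\|_2\le1$ and $\|I-M\|_2^2\le1-\kappa^{-2}$. Thus $T(y)=\max\{0,y-My-x\}$ is a contraction with ratio at most $1-1/(2\kappa^2)$ and fixed point $y^*$. Consequently

$$\|y-y^*\|_2\le2\kappa^2\|y-T(y)\|_2=2\kappa^2\|\min\{y,My+x\}\|_2. \tag{6}$$

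Let $s(y)=(y,My+x)\in R^{2m}$ and $s^*=s(y^*)$. For $r\in R^{2m}$ define

$$\psi(y,r)=\max_j\max\{0,\ -s_j(y),\ s_j(y)-2r_j\}.$$

Call $r$ valid if $0\le r\le s^*$. A valid $r$ vanishes on at least one member of each complementary pair. Every coordinate of $\min\{y,My+x\}$ then has absolute value at most $\psi(y,r)$. With $\theta=2\kappa^2\sqrt m$, inequality (6) gives

$$\|y-y^*\|_2\le\theta\,\psi(y,r). \tag{7}$$

Consider the following functions of $(x,r)$:

$$t=\min_y\psi(y,r),\qquad \hat y_i=\min_y\{y_i+\theta\psi(y,r)\}.$$

For valid $r$, (7) yields $y_i^*\le\hat y_i\le y_i^*+2\theta t$. In particular these functions are finite at $r=0$ for every $x$. Since $\psi$ is Lipschitz in $r$ uniformly in $y$, they are finite everywhere and Lipschitz in $r$. Each is therefore a gate, described by $O(m)$ variables and constraints.

Start from $r=0$. One round computes $t$ and $\hat y$, applies $T$ to $\hat y$ a total of $\lceil2\kappa^2\ln(16\kappa^2m)\rceil$ times to obtain $\tilde y$, and sets

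$$r_j\leftarrow\max\{r_j,\ s_j(\tilde y)-t/4\}\qquad\text{for all } j.$$

Since $\|\hat y-y^*\|_2\le4\kappa^2mt$, we have $\|s(\tilde y)-s^*\|_\infty\le t/4$. Hence $r$ stays valid.

Suppose that $t>0$. As $t\le\psi(y^*,r)$, some index satisfies $s_j^*\ge2r_j+t$ before the update. After the update, $r_j\ge s_j^*-t/2\ge s_j^*/2$. So the set $\{j:s_j^*>2r_j\}$ loses an element. This set never grows, and it starts with at most $m$ elements. Also $t$ never increases from one round to the next. It follows that $t=0$ and $\hat y=y^*$ in round $m+1$. Theorem 1, applied to these $m+1$ rounds, completes the proof. □

## 3 Decomposition results

In this section Assumptions 1 to 3 are in force, and we construct a rational network that computes $\varphi$. Table 1 collects the parameters. All have bit length polynomial in $n$ and $\lg H$.

| Symbol | Meaning |
|---|---|
| $d=n+1$ | dimension after homogenization |
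| $J=2d^2+1$ | number of candidate outputs |
| $K=J+d$ | number of readers at each level |
| $\delta=1/(4dHJ)$ | accuracy of Diophantine approximation |
| $Q=2^{d^2}(2/\delta)^d$ | bound on denominators |
| $P=\lceil\lg(2Q/\delta)\rceil$ | precision of a reader |
| $W=dHQ+1$ | base used to combine levels |
| $L=\lceil\lg(4dH^2W^d)\rceil$ | precision at which $\varphi$ is evaluated |

Table 1: Notation

A vector $a\in Z^d$ is **small** if $\|a\|_\infty\le H$. Signs take the values $-$, $0$ and $+$. We say that $u$ **conforms** to $\xi$ if, for every small $a$, the number $\langle a,u\rangle$ either is zero or has the sign of $\langle a,\xi\rangle$.

If $D=\{x:A'x\ge b'\}$ is the description in Assumption 1, let $C=\{(x_0,x):x_0\ge0,\ A'x\ge b'x_0\}$. Define $C_i$ from $D_i$ in the same way. Each of these cones is the closure of its part where $x_0>0$, so the $C_i$ cover $C$.

On the convex set $C\cap\{x_0>0\}$, the map $\Phi(x_0,x)=x_0\varphi(x/x_0)$ is continuous and has finitely many linear pieces. It is thus Lipschitz and extends continuously to $C$. The extension is linear on every $C_i$. Since $C_i$ is defined by small vectors,

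$$\xi\in C_i\ \text{ and }\ u\text{ conforms to }\xi\quad\Longrightarrow\quad u\in C_i. \tag{8}$$

An integer vector $u\in C$ conforms to $u'=\bar u+(dH^2+1)u\in C$, because $|\langle a,\bar u\rangle|\le dH^2$ for small $a$. By (8),

$$\Phi(u)=\Phi(u'+u)-\Phi(u'). \tag{9}$$

Both points on the right have a positive first coordinate. If $\|u\|_\infty\le W^d$, their entries are at most $2^L$ in absolute value. So Assumption 3 provides a circuit that evaluates $\Phi$ at all such $u$.

Every network in the lemmas below is rational and is constructed in polynomial time. The first one runs a Boolean circuit with "true" represented by an arbitrary positive number.

**Lemma 1** *Let a Boolean circuit map bit strings $\chi$ to rational vectors $\rho(\chi)$. There is a network with inputs $(\mu,\zeta)$ that has the following properties.*

*(i) If $\mu=0$, the output is $0$, whatever $\zeta$ is.*

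*(ii) If $\mu>0$, $\zeta_i=0$ whenever $\chi_i=0$, and $\zeta_i\ge\mu$ whenever $\chi_i=1$, then the output is $\mu\rho(\chi)$.*

**Proof.** Arrange that the circuit returns each coordinate as $(r^+-r^-)/(1+r)$, with nonnegative integers $r^+,r^-,r$ written in binary. Replace $\zeta_i$ by $\min\{\mu,\max\{0,\zeta_i\}\}$, which equals $\mu\chi_i$ in case (ii). Simulate AND by a minimum, OR by a maximum and NOT by subtraction from $\mu$. This produces $\mu$ times each digit of $r^+$, $r^-$ and $r$.

Feed $\mu$ and the scaled digits of $r$ to a division gate. The number $\lambda=\mu/(1+r)$ lies in $[0,\mu]$ and solves (3), so it is the output of the gate. If $\zeta_i^\pm$ are the scaled digits of $r^\pm$, then

$$\sum_i2^i\min\{\lambda,\zeta_i^+\}-\sum_i2^i\min\{\lambda,\zeta_i^-\}=\lambda(r^+-r^-).$$

When $\mu=0$, every computed value is zero. □

No continuous map can always read digits correctly. We therefore use $K$ readers, each of which reports a confidence that vanishes wherever its digits may be wrong.

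**Lemma 2** *There is a network with input $\xi\in R^d$ that computes $t=\|\xi\|_\infty$ and, for $k=1,\dots,K$, a number $\sigma_k\in[0,t]$ and a vector $\zeta^k$ such that:*

*(i) $\sigma_k=t$ for all but at most $d$ indices $k$;*

*(ii) if $\sigma_k>0$, then $\zeta^k/t$ is the string of binary digits of integers $p_1,\dots,p_d$ with $|2^{-P}p_i-1-\xi_i/t|\le2^{-P}$ for all $i$.*

**Proof.** Write $[\alpha]=\min\{t,\max\{0,\alpha\}\}$. For reader $k$ and coordinate $i$, start from

$$s=s_0=2^P(\xi_i+t)+(k-1)t/K,$$

and perform, for $j=P+1,P,\dots,0$,

$$\alpha_j=4K(s-2^jt),\qquad\zeta^k_{ij}=[\alpha_j],\qquad s\leftarrow s-2^j\zeta^k_{ij}.$$

Let $\sigma_k$ be the minimum of $[\,|\alpha_j|-t\,]$ over all steps and coordinates. If $t=0$ there is nothing to prove, so let $t>0$.

If $\sigma_k>0$, then $|\alpha_j|>t$ at every step. Thus $\zeta^k_{ij}$ equals $t$ when $s>2^jt$ and equals $0$ otherwise. By induction, $0\le s\le2^{j+1}t$ before step $j$, and $0\le s\le t$ at the end. The integer $p_i=\sum_j2^j\zeta^k_{ij}/t$ therefore satisfies $0\le s_0/t-p_i\le1$, which gives (ii).

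Now suppose that $s_0/t$ is at distance at least $1/(2K)$ from the integers. By induction, $s/t$ differs from $s_0/t$ by an integer and $|\alpha_j|\ge2t$ at every step. Hence $[\,|\alpha_j|-t\,]=t$ throughout. For fixed $i$, the $K$ values of $s_0/t$ are equally spaced modulo one, so at most one of them violates this supposition. This gives (i). □

We use the algorithm of Lenstra, Lenstra and Lovász [13, (1.39)]. Given a rational vector $\hat\xi$ of dimension $d$ and a rational $\epsilon\in(0,1)$, it finds in polynomial time an integer $q$ and a vector $v\in Z^d$ with $1\le q\le2^{d(d+1)/4}\epsilon^{-d}$ and $\|q\hat\xi-v\|_\infty\le\epsilon$. Take $\hat\xi_i=2^{-P}p_i-1$ and $\epsilon=\delta/2$, and note that $Q2^{-P}\le\delta/2$. We obtain a Boolean circuit that maps the digits of any reader with $\sigma_k>0$ to a pair $(q,v)$ such that

$$1\le q\le Q,\qquad\|q\,\xi/t-v\|_\infty\le\delta. \tag{10}$$

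As $v$ is integral, $\|v\|_\infty\le Q$.

We can now describe the decomposition.

**Procedure Decompose**

**Step 0** Set $\xi^1=\xi$. Perform Steps 1 to 3 for $\ell=1,\dots,d$.

**Step 1** Apply Lemma 2 to $\xi^\ell$, obtaining $t_\ell$, $\sigma_{\ell k}$ and $\zeta^{\ell k}$. If $\sigma_{\ell k}>0$, let $(q_{\ell k},v_{\ell k})$ be the corresponding pair in (10).

**Step 2** For $k=1,\dots,K$ set

$$\mu_{\ell k}=\min\Big\{t_\ell,\ \frac1J\sum_{i\le k}\sigma_{\ell i}\Big\}-\min\Big\{t_\ell,\ \frac1J\sum_{i<k}\sigma_{\ell i}\Big\}.$$

Call $(\ell,k)$ **active** if $\mu_{\ell k}>0$.

**Step 3** Set $\xi^{\ell+1}=\xi^\ell-\sum_k\mu_{\ell k}v_{\ell k}/q_{\ell k}$, where the sum runs over the active pairs.

We have $0\le\mu_{\ell k}\le\sigma_{\ell k}/J\le t_\ell$, so active pairs have correct digits. Lemma 1, with inputs $(\mu_{\ell k},\zeta^{\ell k})$, produces the term of Step 3 for an active pair and zero for any other pair. The whole procedure is thus a rational network.

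Call an index $j\le J$ **reliable** if $\sigma_{\ell j}=t_\ell$ for every $\ell$. By Lemma 2(i), at most $d^2$ indices are unreliable, so more than half of the $J$ indices are reliable. For a reliable $j$, Step 2 gives $\mu_{\ell j}=t_\ell/J$.

**Lemma 3** *We have $t_1\ge t_2\ge\dots\ge t_d$ and*

$$\xi=\sum_{(\ell,k)\ \rm active}\mu_{\ell k}\,v_{\ell k}/q_{\ell k}.$$

**Proof.** If $t_\ell=0$, then $\xi^{\ell+1}=0$. Let $t_\ell>0$. At least $K-d=J$ readers have $\sigma_{\ell k}=t_\ell$, so $\sum_k\mu_{\ell k}=t_\ell$. Therefore

$$\xi^{\ell+1}=\sum_k\mu_{\ell k}\Big(\frac{\xi^\ell}{t_\ell}-\frac{v_{\ell k}}{q_{\ell k}}\Big), \tag{11}$$

and (10) gives $\|\xi^{\ell+1}\|_\infty\le\delta t_\ell$.

Suppose that $\xi_i^\ell/t_\ell\in\{-1,0,1\}$. Then $q_{\ell k}\xi_i^\ell/t_\ell$ is an integer within $\delta<1$ of the $i$th entry of $v_{\ell k}$, so the two are equal. This holds for every active pair at level $\ell$, whence $\xi_i^{\ell+1}=0$. Zero coordinates thus remain zero, and a coordinate of largest absolute value becomes zero. It follows that $\xi^{d+1}=0$. □

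The next lemma is the key point. Different readers may disagree on whether $\xi^\ell$ should be rounded onto a given hyperplane. Those that do not round onto it make such a small relative error that they cannot outweigh a single reliable reader that does.

**Lemma 4** *Let $a$ be small and $t_\ell>0$.*

*(i) If $(\ell,k)$ is active, then $\langle a,v_{\ell k}\rangle$ is zero or has the sign of $\langle a,\xi^\ell\rangle$.*

*(ii) If $j$ is reliable and $\langle a,v_{\ell j}\rangle=0$, then $\langle a,\xi^{\ell+1}\rangle$ has the sign of $\langle a,\xi^\ell\rangle$.*

**Proof.** Put $\alpha=\langle a,\xi^\ell\rangle/t_\ell$ and drop the index $\ell$ from $q$, $v$ and $\mu$. For an active pair, (10) gives

$$|q_k\alpha-\langle a,v_k\rangle|\le dH\delta=\frac1{4J}.$$

If the integer $\langle a,v_k\rangle$ is nonzero, then $\alpha$ has the same sign, which proves (i). In this case also $q_k|\alpha|\ge1/2$, and so

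$$\Big|\alpha-\frac{\langle a,v_k\rangle}{q_k}\Big|\le\frac1{4Jq_k}\le\frac{|\alpha|}{2J}. \tag{12}$$

For (ii), equation (11) gives $\langle a,\xi^{\ell+1}\rangle=\sum_k\mu_k(\alpha-\langle a,v_k\rangle/q_k)$. If $\alpha=0$, every term vanishes by (i).

Let $\alpha>0$. The terms with $\langle a,v_k\rangle=0$ are nonnegative, and the term $k=j$ equals $t_\ell\alpha/J$. By (12), the remaining terms add up to at least $-t_\ell\alpha/(2J)$. The sum is therefore positive. For $\alpha<0$, replace $a$ by $-a$. □

For a reliable $j$, define $u_{0j}=0$ and $u_{\ell j}=Wu_{\ell-1,j}+v_{\ell j}$ as long as $t_\ell>0$. For an active pair $(\ell,k)$, put

$$w_{\ell kj}=Wu_{\ell-1,j}+v_{\ell k}.$$

Since $Q\le W-1$, all these integer vectors have entries of absolute value at most $W^d$.

**Lemma 5** *If $j$ is reliable and $(\ell,k)$ is active, then $u_{\ell-1,j}$ and $w_{\ell kj}$ conform to $\xi$.*

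**Proof.** Fix a small $a$. We show by induction, over the levels with $t_\ell>0$, that

$$
\operatorname{sign}\langle a,\xi\rangle=
\begin{cases}
\operatorname{sign}\langle a,u_{\ell-1,j}\rangle&\text{if }\langle a,u_{\ell-1,j}\rangle\ne0,\\
\operatorname{sign}\langle a,\xi^\ell\rangle&\text{otherwise.}
\end{cases}\tag{13}
$$

This is clear for $\ell=1$. Assume it for $\ell$, and let $(\ell,k)$ be active.

In the first case of (13), $\langle a,w_{\ell kj}\rangle$ has the sign of $\langle a,u_{\ell-1,j}\rangle$, because $|\langle a,v_{\ell k}\rangle|\le dHQ<W$. In the second case, $\langle a,w_{\ell kj}\rangle=\langle a,v_{\ell k}\rangle$, and Lemma 4(i) applies. In both cases $\langle a,w_{\ell kj}\rangle$ is zero or has the sign of $\langle a,\xi\rangle$. Together with (13), this is the assertion of the lemma at level $\ell$.

Now take $k=j$, so that $w_{\ell jj}=u_{\ell j}$. If $\langle a,u_{\ell j}\rangle\neq0$, we have just proved (13) for $\ell+1$. Otherwise $\langle a,u_{\ell-1,j}\rangle=\langle a,v_{\ell j}\rangle=0$, and (13) for $\ell+1$ follows from Lemma 4(ii). □

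**Theorem 3** *Under Assumptions 1 to 3, a rational network that outputs $\Phi(\xi)$ for every real $\xi\in C$ can be constructed in time polynomial in $n$, $m$, $\lg H$ and the size of the circuit.*

**Proof.** Run Procedure Decompose. For each $\ell\le d$, $k\le K$ and $j\le J$, form a Boolean circuit that receives the digits of the readers

$$(1,j),\ \dots,\ (\ell-1,j),\ (\ell,k).$$

It computes the pairs $(q,v)$ of these readers, then $u_{\ell-1,j}$ and $w_{\ell kj}$, and finally, by means of (9), the rational vector

$$\rho_{\ell kj}=\frac{\Phi(w_{\ell kj})-W\Phi(u_{\ell-1,j})}{q_{\ell k}}.$$

The circuit may return anything when these vectors lie outside $C$ or exceed the bound $W^d$. Apply Lemma 1 to it, with $\mu=\mu_{\ell k}$ and the digit vectors $\zeta$ of the listed readers. Let $\eta_j$ be the sum of the outputs over all $(\ell,k)$. The output of the network is the coordinatewise median of $\eta_1,\dots,\eta_J$. We have used $dKJ$ circuits of polynomial size, so the construction is polynomial.

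Let $\xi\in C_i$, let $\Lambda$ be a linear map that agrees with $\Phi$ on $C_i$, and let $j$ be reliable. Inactive pairs contribute zero to $\eta_j$ by Lemma 1(i).

Consider an active pair $(\ell,k)$. By Lemma 3, $t_1\ge\dots\ge t_\ell\ge\mu_{\ell k}>0$. Every listed reader therefore has positive confidence, and its nonzero digit values are at least $\mu_{\ell k}$. By Lemma 5 and (8), both $u_{\ell-1,j}$ and $w_{\ell kj}$ lie in $C_i$. Lemma 1(ii) then shows that the pair contributes

$$\mu_{\ell k}\,\rho_{\ell kj}=\mu_{\ell k}\,\Lambda v_{\ell k}/q_{\ell k}.$$

Summing and using Lemma 3, we find $\eta_j=\Lambda\xi=\Phi(\xi)$. More than half of the indices $j$ are reliable, so the median equals $\Phi(\xi)$. □

## 4 Representation theorems

We first record a standard source of maps that satisfy Assumption 1. A **complementarity system** is a rational system of linear equations and inequalities, together with a list of pairs of its inequalities. A solution must make at least one inequality of each pair tight.

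**Lemma 6** *Let a complementarity system in $(x,y,w)$ have encoding length $s$. Suppose that, for every $x$ in a polyhedron $D$, it has a solution and all its solutions satisfy $y=\varphi(x)$. Then $D$ is covered by finitely many polyhedra $\Pi$ such that $\varphi$ is affine on each $D\cap\Pi$. They are defined by integer inequalities whose bit length is bounded by a fixed polynomial in $s$.*

**Proof.** Choose one tight inequality in each pair, and let $\Pi$ be the projection of the resulting polyhedron on the $x$-space. These sets cover $D$. The graph of $\varphi$ over $D\cap\Pi$ is convex, so $\varphi$ is affine there. The facet and vertex complexities of a rational polyhedron are polynomially related [18, Theorem 10.2], and deleting coordinates does not increase vertex complexity. This gives the bound on the inequalities. □

**Theorem 4**

*(i) Under Assumptions 1 to 3, a linear follower for $\varphi$ can be constructed in time polynomial in $n$, $m$, $\lg H$ and the size of the circuit. On $D$, each coordinate of $\varphi$ is the difference of the optimal values of two linear programs of the form (2), constructed within the same time.*

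*(ii) Conversely, let $\varphi$ have a rational linear follower of size $s$ on a nonempty polyhedron $D$ defined by inequalities each of encoding length at most $s$. Then Assumptions 1 to 3 can be met with $\lg H$ and the size of the circuit polynomial in $s$.*

**Proof.** For (i), apply Theorem 1 to the network of Theorem 3, with $\xi=(1,x)$.

For (ii), the optimality conditions of (2) form a complementarity system, so Lemma 6 gives Assumption 1. The polyhedron $D$ contains a point of polynomial encoding length [18, Theorem 10.2], which gives Assumption 2 after enlarging $H$. Linear programs can be solved in polynomial time, and a polynomial time algorithm yields circuits of polynomial size. This gives Assumption 3. □

We now return to the bilevel program (1).

**Theorem 5** *There is a polynomial time algorithm that, given rational $M,N,c,A,B,b$ with $M+M^T$ positive definite, constructs a linear program (2) with the following properties for every real $x$. If $Y(x)$ is empty, the program is infeasible. Otherwise it has an optimal solution, and all its optimal solutions satisfy $y=y(x)$.*

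**Proof.** Let $D=\{x:Y(x)\ne\emptyset\}$. By linear programming we either find a rational point of $D$ or learn that $D$ is empty, in which case the constraints $Ax+By\ge b$ suffice. As the projection of a rational polyhedron, $D$ is defined by inequalities of polynomial bit length. For $x\in D$, the reaction $y(x)$ is the only $y$ for which some $\pi$ satisfies

$$B^T\pi=My+Nx+c,\qquad\pi\ge0,\qquad Ax+By\ge b \tag{14}$$

and $\langle\pi,Ax+By-b\rangle=0$. By Lemma 6, Assumptions 1 and 2 hold with $\lg H$ equal to a fixed polynomial in the input length.

On the polyhedron (14) we have

$$0\le\langle\pi,Ax+By-b\rangle=\langle My+Nx+c,\,y\rangle+\langle\pi,Ax-b\rangle .$$

For fixed $x$, the right-hand side is a convex quadratic function of $(y,\pi)$, and its minimum over (14) is zero. Convex quadratic programs with rational data can be solved exactly in polynomial time [12]. Thus $y(x)$ is computable in polynomial time at rational points of $D$. The usual simulation of an algorithm by a circuit produces the circuit of Assumption 3 in polynomial time.

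Apply Theorem 4(i), and append the constraints $Ax+By\ge b$. They remove no optimal solution when $x\in D$, and they make the program infeasible when $x\notin D$. □

In particular, whenever the linearization has rational coefficients, the trust region model of [16] is a linear bilevel program of polynomial size in the same leader variables. No upper level constraint involves the follower, and the optimistic and pessimistic versions coincide.

The proof also applies when $Y(x)=\{y: Ax+By+B'w\ge b\text{ for some }w\}$: one includes $B'w$ in the constraints and adds $B'^T\pi=0$ to (14). This covers the total arc flows of a multicommodity traffic equilibrium with rational, affine, strongly monotone and possibly asymmetric costs, as functions of tolls and demands.

Monotonicity served only to provide existence, uniqueness and an algorithm. The next statement shows how far Mangasarian's approach [15] extends once auxiliary variables are allowed.

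**Corollary 1** *Let $\mathcal M$ be a class of rational matrices whose principal minors are all positive. Problem (5), for $M\in\mathcal M$ and rational $x$, is solvable in polynomial time if and only if a linear follower for its solution map on $R^m$ can be constructed from $M\in\mathcal M$ in polynomial time.*

**Proof.** For such matrices, (5) has exactly one solution for every $x$ [4]. Given an algorithm, apply Lemma 6 and Theorem 4(i) with $D=R^m$. Given the construction, solve the linear program. □

Our last consequence concerns polytopes. An extended formulation of a polytope describes it as the linear image of a polyhedron.

**Corollary 2** *Let $S\subset R^n$ be a polytope with 0-1 vertices. Suppose that a Boolean circuit of size $s$ computes $\max_{p\in S}\langle p,x\rangle$ for all integer $x$ with $\|x\|_\infty\le2^L$, where $L=O(n^3)$ is the value in Table 1 for $H=1$. Then there exist polytopes $S_0$ and $S_1$, with extended formulations of encoding length polynomial in $n$ and $s$, such that $S+S_0=S_1$.*

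**Proof.** Let $\varphi$ be the support function of $S$. It is linear on the normal cone at each vertex, and these cones are defined by differences of vertices. So Assumptions 1 to 3 hold with $D=R^n$ and $H=1$, and $\Phi(0,x)=\varphi(x)$.

Theorems 3 and 1, with $\xi=(0,x)$, give $\varphi+V_0=V_1$, where each $V_i(x)=\min\{\langle e^i,z\rangle:Ez\ge Gx\}$ is finite for all $x$. By duality, $V_i$ is the support function of

$$S_i=\{G^T\pi:\ E^T\pi=e^i,\ \pi\ge0\}.$$

This set is bounded because $V_i$ is finite. Support functions add under Minkowski sums, so $S+S_0=S_1$. □

By Edmonds's algorithm [6], Corollary 2 applies to the matching polytope of a complete graph. In the terminology of [10], that polytope has polynomial virtual extension complexity, although its extension complexity is exponential in the number of nodes by the theorem of Rothvoss [17].

## 5 Conclusion

Up to polynomial changes in size, a linear follower is as expressive as any efficiently computable, continuous, piecewise affine follower whose domain and pieces are defined by inequalities of polynomial bit length. This includes every strongly monotone affine equilibrium with rational data. Strong monotonicity cannot simply be weakened to monotonicity: a follower who minimizes $xy$ over $[-1,1]$ has no continuous reaction function.

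These are results on representation, and we claim no practical speed-up. The polynomials have high degree, the weights in (4) span many orders of magnitude, and the resulting bilevel program must still be solved.

The numbers of variables and constraints in Theorem 5 depend on the bit length of the data, and those in Theorem 2 depend on the condition number. We do not know whether every real instance of (1) has a linear follower for which these numbers are polynomial in the dimensions alone.
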